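\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\medskip\noindent\underline{\textit{Step #1}}: #2\par\smallskip}

\title{On the Bang-Bang Principle for Markov Nash Equilibria of Nonzero-sum Stochastic Differential Games}
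\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider games with terminal payoffs in which the players control the drift of a $d$-dimensional Brownian motion. Suppose that the drift is a bounded vector field plus the sum of the controls. We show that a player with a strictly convex control set and a nonconstant payoff uses only extreme points, in every Markov Nash equilibrium. In the plane, strict convexity is also necessary: for every other compact convex set, there is a three-player game with linear payoffs in which the owner of that set is not bang-bang in any Markov equilibrium. The same failure occurs for every nontrivial polytope in dimension $d\geq2$. For general drifts of linear growth, we prove that Markov equilibria exist under a generalized Isaacs condition which requires continuity only at nonzero gradients. On the line they exist in mixed strategies without any Isaacs condition. The tools are parabolic unique continuation and an entropy inequality for the Nash system.
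\end{abstract}

\section{Introduction}

This article asks whether the bang-bang principle of optimal control remains true when optimality is replaced by Nash equilibrium. We first describe the game.

Each of $N$ players chooses an adapted control $u_i$ with values in a compact set $U_i$. The state, which is $\R^d$-valued, and the payoffs are
\begin{equation}\label{eq:game}
dX_s=\Gamma(s,X_s,u_s)\,ds+dB_s,\quad X_0=x_0,\qquad J_i(u)=\E[g_i(X_T)],
\end{equation}
where $u=(u_1,\dots,u_N)$. A Nash equilibrium point (NEP) is a profile from which no player can deviate with profit. It is called Markov if the controls are functions of $(s,X_s)$. We call the game \emph{additive} if the $U_i$ are compact convex subsets of $\R^d$ and
\begin{equation}\label{eq:add}
\Gamma(t,x,u)=f(t,x)+u_1+\dots+u_N .
\end{equation}

In an additive game, player $i$ maximizes $u_i\cdot\nabla V^i$, where $V^i$ is her value function. If $N=1$, ties can be broken in favour of extreme points without changing the value. So a bang-bang optimal feedback exists, whatever the shape of the control set. For $N\geq2$ this argument fails. The way in which one player breaks her ties changes the values of the others, hence their feedbacks, and finally her own incentives.

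\medskip

Our starting point is the paper of Hamad\`ene and Mu \cite{HM}, who treat \eqref{eq:add} with $d=1$ and $N=2$ by backward stochastic differential equations, and indicate an extension to higher dimension. In their equilibrium of bang-bang type, player $i$ uses an endpoint of $U_i$ whenever her switching process $Z^i$ is nonzero. On $\{Z^i=0\}$ her control is a weak limit of approximations. Neither the values of this limit nor the size of this set is determined. The related works \cite{Man,HMan,HM2} also allow set-valued feedbacks at ties, and Borkar and Ghosh \cite{BG} use relaxed controls. The other classical existence theorems \cite{Fr,BF,HLP}, and the recent infinite-horizon result \cite{HSW}, assume that the Hamiltonians evaluated at the feedbacks are continuous in the gradients. This assumption already fails for the game of \cite{HM}. Thus these results do not tell whether a Markov equilibrium with extreme values exists.

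\medskip

We show that, in contrast with the case of one player, the answer depends on the geometry of the control set. For Borel payoffs of polynomial growth, we prove the following.
\begin{itemize}
\item[(i)] Consider an additive game with $f$ bounded. If $U_1$ is strictly convex and $g_1$ is nonconstant, then player 1 is bang-bang in \emph{every} Markov NEP. This holds for all $d$ and $N$.
\item[(ii)] Let $U_1$ be a compact convex subset of $\R^2$ which is not strictly convex, or a polytope in $\R^d$, $d\geq2$, with more than one point. There is an additive game with three players, bounded analytic $f$ and linear payoffs, in which player 1 is bang-bang in \emph{no} Markov NEP. Near the terminal time she must use non-extreme points almost everywhere.
\item[(iii)] For a general drift of linear growth, a Markov NEP exists under the generalized Isaacs condition, with continuity required only where all the gradients are nonzero. For $d=1$ no continuity of the feedback is needed, and in mixed strategies the Isaacs condition can be dropped too. In particular, under the assumptions of \cite{HM}, the undetermined weak limits can be replaced by fixed endpoints.
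\end{itemize}
By (i) and (ii), the bang-bang principle for Markov equilibria holds in the plane exactly for strictly convex sets. It holds for an interval of the line, but not for a square.

\medskip

The positive results rest on the observation that each $V^i$ solves a linear equation with no source term, so that unique continuation prevents ties. The form of unique continuation that we need is obtained by known methods: the frequency function of Poon \cite{Poon} (see also \cite{BT,EF}) and a density-point argument as in \cite{FG}. Unique continuation is a familiar route to bang-bang properties when the controlled state is itself a solution of a heat equation. It was used for an open-loop game of that kind in \cite{WYY}.

The main difficulty is (ii). The equilibria are not unique, and we must describe all of them, with feedbacks that are merely measurable. We design two opponents whose joint reaction penalizes any dependence of the drift on one coordinate. We then prove a rigidity theorem for the resulting Nash system, in the spirit of the relative entropy method for conservation laws \cite{Daf}. The entropy combines an $L^1$ norm for the switching function of player 1 with $L^2$ norms for the other unknowns. A diffusion game of a different nature with no pure Markov equilibrium, a war of attrition, is given in \cite{DGM}.

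\medskip

Subsections \ref{ss:statement} and \ref{ss:bb} set up the game and define the bang-bang property. The results are stated in Subsection \ref{ss:main} and proved in Subsection \ref{ss:proofs}. Section \ref{s:gen} examines the hypotheses. It shows that (i) fails with running payoffs, even for two players on the line, and that the games in (ii) do have bang-bang equilibria with memory.

\section{Markov equilibria and the bang-bang property}

\subsection{Statement of the problem}\label{ss:statement}

Fix $T>0$ and $x_0\in\R^d$. Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\bP)$, with completed natural filtration $(\mathcal F_s)$. Put $X^{t,x}_s=x+B_{s\vee t}-B_t$ and $X=X^{0,x_0}$. The following is assumed throughout.

\medskip
\noindent\textbf{Assumption (A).} The sets $U_i$ are nonempty compact metric spaces, and $\bU=U_1\times\dots\times U_N$. The map $\Gamma:[0,T]\times\R^d\times\bU\to\R^d$ is Borel, and continuous in $u$. The functions $g_i$ are Borel. For some $C_0$ and $\gamma\geq1$,
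\[
|\Gamma(t,x,u)|\leq C_0(1+|x|),\qquad |g_i(x)|\leq C_0(1+|x|^\gamma).
\]

We use the weak formulation, as in \cite{HM}. An admissible profile is a progressively measurable $\bU$-valued process $u$. The stochastic exponential of $\int\Gamma(s,X_s,u_s)\cdot dB_s$ is the density of a probability $\bP^u$ equivalent to $\bP$, under which $X$ is a weak solution of \eqref{eq:game}. We set $J_i(u)=\E^u[g_i(X_T)]$. The profile $u$ is a NEP if
\[
J_i(u)\geq J_i(v_i,u_{-i})\quad\text{for every $i$ and every admissible $v_i$.}
\]
It is a \emph{Markov NEP} if moreover $u_s=u(s,X_s)$ for a Borel map, again denoted by $u$. Deviations are not required to be Markov.

The \emph{mixed extension} of the game is obtained by replacing each $U_i$ by the set of probability measures on $U_i$, and $\Gamma$ by its integral against the product measure. It again satisfies (A). A payoff is called constant if it is a.e.\ equal to a constant. The symbols $\nabla$ and $\Delta$ refer to the space variables, $e_1,\dots,e_d$ is the canonical basis, and $W^{1,2}_k$ is the parabolic Sobolev space with exponent $k$.

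\subsection{Bang-bang controls}\label{ss:bb}

For $p=(p_1,\dots,p_N)\in(\R^d)^N$, the Hamiltonian of player $i$ is $p_i\cdot\Gamma(t,x,u)$. Let $\cN(t,x,p)$ be the set of $u\in\bU$ such that
\[
p_i\cdot\Gamma(t,x,u)\geq p_i\cdot\Gamma(t,x,(v_i,u_{-i}))\quad\text{for all $i$ and all $v_i\in U_i$.}
\]
This set does not change when $p_i$ is multiplied by a positive number, so one cannot expect a selection that is continuous at $p_i=0$. We therefore use the following form of the generalized Isaacs condition.

\medskip
\noindent\textbf{Condition (I).} There is a Borel selection $\bar u(t,x,p)\in\cN(t,x,p)$, defined for $p\in(\R^d\setminus\{0\})^N$, such that $p\mapsto\Gamma(t,x,\bar u(t,x,p))$ is continuous on this set for each $(t,x)$.
\medskip

A compact convex set $U\subset\R^d$ is \emph{strictly convex} if each nonzero linear form has only one maximizer in $U$. Intervals of $\R$ and Euclidean balls are strictly convex. A segment or a square in the plane is not. We write $\ext U$ for the set of extreme points. In an additive game, a feedback $u_i$ is \emph{bang-bang} if $u_i(t,x)\in\ext U_i$ for a.e.\ $(t,x)$.

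\begin{definition}
A compact convex set $U\subset\R^d$ has the \emph{bang-bang property} if every additive game with $U_1=U$, $f$ bounded and $g_1$ nonconstant has a Markov NEP in which $u_1$ is bang-bang.
\end{definition}

\subsection{Main results}\label{ss:main}

Let $\cB$ be the set of Borel vector fields on $[0,T]\times\R^d$, modulo null sets, with $|b|\leq C_0(1+|x|)$. For $b\in\cB$ and a Borel function $g$ of polynomial growth, put
\[
V[b,g](t,x)=\E\big[\zeta^{t,x}_b\,g(X_T^{t,x})\big],
\]
where $\zeta_b^{t,x}$ is the stochastic exponential of $\int_t^{\cdot} b(s,X_s^{t,x})\cdot dB_s$ at time $T$. For $t<T$ this function has a continuous gradient (Lemma \ref{lem:lin}). The value functions of a Markov profile $u$ are $V^i=V[b,g_i]$, where $b(t,x)=\Gamma(t,x,u(t,x))$.

We begin with the usual verification theorem and its converse.

\begin{proposition}\label{prop:ver}
A Markov profile $u$ is a NEP if and only if
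\begin{equation}\label{eq:nash}
u(t,x)\in\cN\big(t,x,\nabla V^1(t,x),\dots,\nabla V^N(t,x)\big)\quad\text{for a.e. }(t,x).
\end{equation}
In that case it is a NEP from every initial time and state.
\end{proposition}

The next result says where the gradient of a value function can vanish.

\begin{proposition}\label{prop:uc}
Let $b\in\cB$, let $g$ be nonconstant and of polynomial growth, and let $V=V[b,g]$. There is $t_*\in[0,T)$ such that $\nabla V\neq0$ a.e.\ on $(t_*,T)\times\R^d$, and such that either $t_*=0$ or $V(t_*,\cdot)$ is constant. If $b$ is bounded, then $t_*=0$.
\end{proposition}

For $z\in\R^d$ write $[z]=z$ if $z\ne0$, and $[0]=e_1$. This is a tie-breaking rule fixed in advance.

\begin{theorem}\label{th:ex}
Under \textup{(A)} and \textup{(I)}, there is a Markov NEP such that
\begin{equation}\label{eq:fb}
u(t,x)=\bar u\big(t,x,[\nabla V^1(t,x)],\dots,[\nabla V^N(t,x)]\big),\qquad t<T.
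\end{equation}
\end{theorem}

\begin{corollary}\label{cor:ex}
Assume \textup{(A)}.
\begin{itemize}
\item[(a)] If $d=1$, the mixed extension has a Markov NEP. The game itself has one if $\cN(t,x,p)\neq\emptyset$ for all $(t,x)$ and all $p\in\{-1,1\}^N$.
\item[(b)] In any dimension, an additive game whose control sets are all strictly convex has a Markov NEP in which all players are bang-bang.
\end{itemize}
\end{corollary}

In the game of \cite{HM}, where $U_1=[0,1]$ and $U_2=[-1,1]$, formula \eqref{eq:fb} reads $u_1=1_{\{V^1_x\geq0\}}$ and $u_2=2\cdot1_{\{V^2_x\geq0\}}-1$. So there is an equilibrium for which the tie-breaking processes $\theta$ and $\vartheta$ of that paper are both equal to $1$.

\begin{theorem}\label{th:all}
An additive game with bounded $f$ has a Markov NEP. If $U_1$ is strictly convex and $g_1$ is nonconstant, then $u_1$ is bang-bang in every Markov NEP.
\end{theorem}

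The first assertion is of the kind proved in \cite{BG,HM,HMan}, and is included for completeness. The next theorem goes in the opposite direction.

\begin{theorem}\label{th:no}
Let $U$ be either a compact convex subset of $\R^2$ which is not strictly convex, or a convex polytope in $\R^d$, $d\geq2$, with more than one point. There exist $\tau_0>0$ and an additive three-player game with $U_1=U$, a bounded analytic field $f=f(x)$, and nonconstant linear payoffs with $g_1+g_2+g_3=0$, having the following property. For all $T$ and $x_0$, every Markov NEP satisfies
\[
u_1(t,x)\notin\ext U\quad\text{for a.e. }(t,x)\in\big((T-\tau_0)^+,T\big)\times\R^d .
\]
\end{theorem}

The game is explicit. For the square $U=[-1,1]\times[-2,0]$, it is
\begin{equation}\label{eq:example}
\begin{gathered}
f(x)=(\tfrac12\sin x_1,0),\qquad U_2=U_3=\{z\in\R^2:\ |z_1|\leq 2-\tfrac12z_2^2\},\\
g_1=2x_2,\qquad g_2=x_1-x_2,\qquad g_3=-x_1-x_2 .
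\end{gathered}
\end{equation}
Theorems \ref{th:all} and \ref{th:no} together give our main result.

\begin{theorem}\label{th:main}
A compact convex subset of $\R^2$ has the bang-bang property if and only if it is strictly convex. In every dimension $d\geq2$, strictly convex sets have the property, and polytopes with more than one point do not.
\end{theorem}

\subsection{Proofs}\label{ss:proofs}

\subsubsection{Pre-results}

We give $\cB$ the weak-$*$ topology of $b/(1+|x|)$ in $L^\infty$. It is then convex, compact and metrizable. We use the following standard facts.

For adapted drifts bounded by $C_0(1+|X^{t,x}_s|)$, the $k$-th moment of $\sup_s|X_s^{t,x}|$ under the corresponding measure is at most $C_k(1+|x|^k)$. The densities are bounded in $L^{k_0}(\bP)$ for some $k_0>1$, uniformly in the drift, in $t$ and in bounded $x$ \cite{Hau}. We also use the interior $W^{1,2}_k$ estimates \cite[Ch.~IV]{LSU} and the It\^o--Krylov formula \cite[Ch.~2]{Kry}. For $k>d+2$, a bound in $W^{1,2}_{k,loc}$ makes the functions and their gradients precompact for locally uniform convergence.

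\begin{lemma}\label{lem:lin}
Let $|g|\leq C(1+|x|^\gamma)$, $b\in\cB$ and $V=V[b,g]$.
\begin{itemize}
\item[(a)] We have $|V|\leq C(1+|x|^\gamma)$, and $V-V[0,g]\to0$ as $t\to T$ locally uniformly in $x$. Both statements are uniform in $b$. Moreover $V\in W^{1,2}_{k,loc}([0,T)\times\R^d)$ for all $k<\infty$, and
\begin{equation}\label{eq:lin}
\partial_tV+\tfrac12\Delta V+b\cdot\nabla V=0\quad\text{a.e.}
\end{equation}
\item[(b)] If $b_n\to b$ in $\cB$, then $V[b_n,g]\to V$ and $\nabla V[b_n,g]\to\nabla V$ locally uniformly on $[0,T)\times\R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
The growth bound follows from the moment estimate. As $t\to T$, $\zeta_b^{t,x}\to1$ in probability, hence in $L^k$ for $1<k<k_0$, uniformly in $b$ and in bounded $x$. H\"older's inequality gives the second statement.

Equation \eqref{eq:lin} is classical for smooth compactly supported $b$ and $g$. In general, approximate $b$ and $g$ a.e.\ by such functions, with uniform growth bounds. The corresponding values converge pointwise for $t<T$ by uniform integrability. They are bounded in $W^{1,2}_{k,loc}$, so the equation passes to the limit.

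For (b), a subsequence of $V[b_n,g]$ converges with its gradient, locally uniformly, to some $\widetilde V$. Then $\widetilde V$ solves \eqref{eq:lin}, since $b_n$ converges weakly. By (a), $\widetilde V-V$ has polynomial growth and tends to $0$ locally uniformly as $t\to T$. The It\^o--Krylov formula, applied under the measure with drift $b$, shows that $\widetilde V=V$.
\end{proof}

The second lemma is Poon's frequency argument \cite{Poon}. Put
\[
\|h\|_s^2=\int_{\R^d} |h(s,x)|^2\,(2\pi s)^{-d/2}e^{-|x|^2/2s}\,dx .
\]

\begin{lemma}\label{lem:freq}
Let $0\leq s_0<s_1$. Let $w$ be a function whose $W^{1,2}_2$ norm on $(s_0,s_1)\times B_1(x)$ grows at most polynomially in $x$. Suppose that $\|w\|_s>0$ on $(s_0,s_1]$ and that
\[
\|\partial_sw+\tfrac12\Delta w\|_s\leq C\big(\|w\|_s+\|\nabla w\|_s\big)\quad\text{for a.e. }s.
\]
Then $\|w\|_s\geq cs^\nu$ on $(s_0,s_1]$ for some $c,\nu>0$.
\end{lemma}

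\begin{proof}
Consider $\phi(s,y)=w(s,\sqrt s\,y)$ in $L^2$ of the standard Gaussian measure. There the operator $\cA=-\frac12\Delta+\frac12y\cdot\nabla$ is self-adjoint, and $(\cA\phi,\phi)=\frac12\|\nabla\phi\|^2$. Put $n=(\cA\phi,\phi)/\|\phi\|^2$, which is locally absolutely continuous on $(s_0,s_1]$. The hypothesis gives
\[
s\,\partial_s\phi=\cA\phi+h,\qquad \|h\|^2\leq Cs(1+n)\|\phi\|^2 .
\]
Therefore
\[
s\,n'=\frac{2\|(\cA-n)\phi\|^2+2((\cA-n)\phi,h)}{\|\phi\|^2}\geq-\frac{\|h\|^2}{2\|\phi\|^2}\geq-Cs(1+n).
\]
So $(1+n)e^{Cs}$ is nondecreasing, and $n$ is bounded on $(s_0,s_1]$. It follows that $s(\log\|\phi\|)'=n+(h,\phi)/\|\phi\|^2$ is bounded above by some $\nu$. Integrate from $s$ to $s_1$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:ver}}

Let $b$ be the drift of $u$. Let $v_i$ be admissible, and let $b'_s$ and $\E'$ be the drift and the expectation for $(v_i,u_{-i})$. We have $V[0,g_i](s,X_s)=\E[g_i(X_T)|\mathcal F_s]$. By Lemma \ref{lem:lin}(a), $V^i(s,X_s)\to g_i(X_T)$ a.s.\ as $s\to T$, and this process is dominated by $C(1+\sup_s|X_s|^\gamma)$. The It\^o--Krylov formula and \eqref{eq:lin} give, for localizing stopping times $T_n\uparrow T$ with $T_n<T$,
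\[
J_i(v_i,u_{-i})-J_i(u)=\lim_n\E'\int_0^{T_n}\big(b'_s-b(s,X_s)\big)\cdot\nabla V^i(s,X_s)\,ds .
\]
Under \eqref{eq:nash} the integrand is nonpositive, and the same computation applies from any initial point.

Conversely, take for $v_i$ a Borel feedback that maximizes the Hamiltonian of player $i$ against $u_{-i}$. The integrand is then nonnegative, so it vanishes if $u$ is a NEP. For $s>0$ the law of $X_s$ is equivalent to Lebesgue measure. This gives \eqref{eq:nash}. \qed

\subsubsection{Proof of Proposition \ref{prop:uc}}

The set of $t<T$ for which $V(t,\cdot)$ is constant is closed in $[0,T)$. It does not accumulate at $T$, since $V(t,\cdot)\to g$ in $L^1_{loc}$. Let $t_*$ be its largest element, or $0$ if it is empty.

\step{1}{Density points of $\{\nabla V=0\}$.}

Suppose that $\{\nabla V=0\}$ has positive measure in $(t_*,T)\times\R^d$. By Lebesgue's theorem for the parabolic metric, it has density one at some point $(t_1,y)$ of this strip, with respect to the cylinders $Q_r=[t_1,t_1+r^2]\times \overline B_r(y)$. Put $\mu(r)=\sup_{Q_r}|V-V(t_1,y)|$. We claim that, for each $\epsilon>0$, $\mu(r/2)\leq\epsilon\mu(r)$ for all small $r$.

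If this fails along a sequence $r_n\to0$, consider
\[
w_n(s,x)=\frac{V(t_1+r_n^2s,\,y+r_nx)-V(t_1,y)}{\mu(r_n)} .
\]
These functions are bounded by $1$ on $[0,1]\times B_1$, and they solve equations of the form \eqref{eq:lin} with drifts $O(r_n)$. A subsequence converges with its gradient, locally uniformly on $[0,1)\times B_1$, to a solution of $\partial_sw+\frac12\Delta w=0$ with $w(0,0)=0$. Since $\nabla w_n\to0$ in measure, $\nabla w=0$, and hence $w=0$. This contradicts $\sup_{[0,1/4]\times\overline B_{1/2}}|w_n|>\epsilon$.

Iterating the claim gives $\mu(r)=O(r^k)$ for every $k$.

\step{2}{The order of vanishing is finite.}

Let $W(s,x)=V(t_1+s,y+x)-V(t_1,y)$. Since $V(t_1,\cdot)$ is nonconstant, there are $a,c>0$ and $s_1\in(0,T-t_1)$ such that $|W|\geq c$ on $[0,s_1]\times B'$, for some ball $B'\subset B_a$. Let $w=\chi W$, where $\chi\in C_c^\infty(\R^d)$ equals $1$ on $B_{2a}$. Then
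\[
\|w\|_s^2\geq c's^{-d/2}e^{-a^2/2s},\qquad |\partial_sw+\tfrac12\Delta w|\leq C|\nabla w|+C\,1_{\operatorname{supp}\chi\setminus B_{2a}} .
\]
The squared norm of the indicator is at most $Cs^{-d/2}e^{-2a^2/s}\leq C\|w\|_s^2$. So Lemma \ref{lem:freq} gives $\|w\|_s\geq cs^\nu$. But Step 1 gives $|w|\leq C_k(\sqrt s+|x|)^k$, and thus $\|w\|_s=O(s^{k/2})$ for all $k$. This contradiction proves the first assertion.

\step{3}{Bounded drifts.}

Suppose that $b$ is bounded and $t_*>0$, with $V(t_*,\cdot)=c$. Let $w(s,x)=V(t_*+s-1,x)-c$ for $1<s\leq s_1$, where $s_1<1+T-t_*$. The interior estimates are uniform in $x$, so Lemma \ref{lem:freq} applies to $w$. It shows that $\|w\|_s$ stays bounded away from $0$ as $s\downarrow1$. This contradicts $w(1,\cdot)=0$. \qed

\subsubsection{Proofs of Theorem \ref{th:ex}, Corollary \ref{cor:ex} and Theorem \ref{th:all}}

Write $\nabla V[b]=(\nabla V[b,g_1],\dots,\nabla V[b,g_N])$. Let $\Psi(t,x,p)$ be Borel and bounded by $C_0(1+|x|)$. Suppose that it is continuous in $p$ on the subspace where $p_i=0$ for every constant $g_i$. By Lemma \ref{lem:lin}(b), the map $b\mapsto\Psi(\cdot,\nabla V[b])$ is continuous from $\cB$ to $\cB$. The Schauder--Tychonoff theorem then gives a solution of
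\begin{equation}\label{eq:fix}
b=\Psi(\cdot,\nabla V[b])\quad\text{a.e.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:ex}]
We solve \eqref{eq:fix} for the discontinuous function
\[
\Psi(t,x,p)=\Gamma\big(t,x,\bar u(t,x,[p_1],\dots,[p_N])\big).
\]
This is enough. The profile \eqref{eq:fb} then has drift $b$, and it satisfies \eqref{eq:nash} because the inequality of player $i$ is trivial where $\nabla V^i=0$.

Let $S$ be the set of players with nonconstant payoffs. We use induction on the size of $S$, for all horizons at once. If $S$ is empty, take $b=\Psi(\cdot,0)$. Otherwise, let $b_n$ solve \eqref{eq:fix} for the function $\Psi\prod_{i\in S}\min(1,n|p_i|)$, which has the required continuity. Along a subsequence, $b_n\to b$ in $\cB$, and so $\nabla V[b_n]\to\nabla V[b]$ pointwise.

Let $t_*<T$ be the largest of the times given by Proposition \ref{prop:uc} for $V[b,g_i]$, $i\in S$. On $(t_*,T)\times\R^d$ the gradients of these functions are a.e.\ nonzero. Hence $b_n\to\Psi(\cdot,\nabla V[b])$ a.e.\ on this strip, and \eqref{eq:fix} holds there. If $t_*=0$ we are done.

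If $t_*>0$, consider the game on $[0,t_*]$ with terminal payoffs $V[b,g_i](t_*,\cdot)$. They have polynomial growth, and fewer of them are nonconstant. Replace $b$ on $[0,t_*]$ by the field given by the induction hypothesis. By the Markov property, the resulting field solves \eqref{eq:fix} on $[0,T]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
(a) Fix $\epsilon\in\{-1,1\}^N$. The correspondence that assigns to $G\in C(\bU)$ the pure equilibria of the game with payoffs $\epsilon_iG$ has a closed graph and compact values. It therefore has a Borel selection on the closed set where it is nonempty. Compose this selection with the Borel map $(t,x)\mapsto\Gamma(t,x,\cdot)$, and take $\epsilon_i=\operatorname{sign}p_i$. The result is locally constant in $p$ on $(\R\setminus\{0\})^N$, so (I) holds. For the mixed extension, $\cN$ is nonempty by Glicksberg's theorem \cite{Gl}.

(b) The maximizer of $p_i\cdot u_i$ in $U_i$ is an extreme point. Being unique, it is continuous in $p_i\neq0$.
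\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
Let $\Pi_i$ be the projection onto $U_i$. The point $\Pi_i(np_i)$ maximizes $p_i\cdot v-|v|^2/2n$ in $U_i$, so
\[
p_i\cdot\Pi_i(np_i)\geq\max_{v\in U_i}p_i\cdot v-C/n .
\]
Let $b_n$ solve \eqref{eq:fix} for $f+\sum_i\Pi_i(np_i)$. Along a subsequence, the feedbacks $\Pi_i(n\nabla V[b_n,g_i])$ converge weakly-$*$ to maps $u_i$, which are $U_i$-valued by convexity. Then $b_n\to f+\sum_iu_i$ in $\cB$, and the gradients converge locally uniformly. The last inequality gives \eqref{eq:nash} in the limit.

In any Markov NEP the drift is bounded. If $g_1$ is nonconstant, Proposition \ref{prop:uc} gives $\nabla V^1\neq0$ a.e. By \eqref{eq:nash} and strict convexity, $u_1\in\ext U_1$ a.e.
\end{proof}

\subsubsection{A rigidity lemma}

We now reverse time. Put $\tau=T-t$, $L=\partial_\tau-\frac12\Delta$ and $Q=(0,\tau_0)\times\R^d$, with $d\geq2$. The data of the lemma are the following.
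\begin{itemize}
\item A number $\ell>0$, and the function $f_1(x)=\frac\ell2\sin x_1$.
\item A convex Lipschitz function $j$ on $\R$, with $j(0)=0$ and $j(\sigma)\geq\ell|\sigma|$.
\item A function $\Phi(p,q,r,m)$, smooth near $[-\frac1{10},\frac1{10}]^4$, such that
\begin{equation}\label{eq:Phi}
\Phi(0,0,0,m)=0,\qquad\Phi_q(0,0,0,m)=\kappa,\qquad\Phi_r(0,0,0,m)=\kappa',
\end{equation}
where $\kappa>0$ and $\kappa'\in\R$ do not depend on $m$.
\end{itemize}

\begin{lemma}\label{lem:rig}
Let $\rho,\psi\in W^{1,2}_{2,loc}(Q)$ be bounded, continuous with their gradients on $\overline Q$, and zero at $\tau=0$. Assume that $|\nabla\rho|,|\nabla\psi|\leq\frac1{10}$. Put
\[
p=\partial_1\rho,\quad r=\partial_2\rho,\quad q=\partial_1\psi,\quad m=\partial_2\psi,\quad A=|p|+|q|+|r|,
\]
\[
\sigma=\frac p{1+r},\qquad\eta=(1+r)j(\sigma)+f_1p .
\]
Suppose that, for a measurable function $a$ with $a\in\partial j(\sigma)$ a.e.,
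\begin{equation}\label{eq:sys}
L\rho=\eta+\Phi(p,q,r,m),\qquad|L\psi-(a+f_1)|\leq CA\qquad\text{a.e. in }Q.
\end{equation}
Then $p=q=r=0$, and $a+f_1$ is a.e.\ equal to a function that does not depend on $x_1$.
\end{lemma}

Put $w=a+f_1$. The leading terms of the system are $Lp\approx\kappa\,\partial_1q$ and $Lq\approx\partial_1w$. Since $w$ is a derivative of $\eta$ with respect to $p$, these terms cancel in the evolution of $\int(\eta+\frac\kappa2q^2)$. The proof must justify this for a discontinuous $w$. It must also control the remaining terms without bounding $m$ by the entropy, because $m$ need not vanish.

\begin{proof}
Write $F=L\rho$, $M=L\psi$ and $D=|\nabla p|+|\nabla q|+|\nabla r|$. The hypotheses give
\begin{equation}\label{eq:basic}
\tfrac\ell2|p|\leq\eta\leq C|p|,\qquad|F|+|\Phi_m|\leq CA,\qquad|M|\leq C .
\end{equation}
As $F$ and $M$ are bounded and the initial values vanish, the second space derivatives of $\rho$ and $\psi$ are bounded in $L^2((0,\tau_0)\times B_1(x))$, uniformly in $x$. The same is true of $\nabla F$, since $F$ is a Lipschitz function of $(x,p,q,r,m)$. In particular $p,r\in W^{1,2}_{2,loc}(Q)$.

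For $0<\delta\leq1$ and $x=(x_1,x')$, let
\[
\omega(x)=\exp\Big(-\sqrt{1+\delta^2x_1^2}-\sqrt{1+|x'|^2}\Big),\qquad\av{G}=\int_0^\tau\!\!\int_{\R^d}\omega\,G .
\]
From now on, constants do not depend on $\delta$ or on $\tau\leq\tau_0$. We have
\begin{equation}\label{eq:weight}
|\nabla\omega|+|\Delta\omega|\leq C\omega,\qquad|\partial_1\omega|\leq\delta\omega,\qquad\int\omega\leq C/\delta .
\end{equation}
The errors will be measured by $\cR=\av{|p|+A^2+AD}$.

\step{1}{Quadratic estimates.}

The components of $\xi=(p,q,r,m)$ solve $L\xi_k=\operatorname{div}G_k$, where $(G_k)=(Fe_1,Me_1,Fe_2,Me_2)$. For smooth $\Theta$ with $\Theta(0)=0$, mollification in $x$ gives the usual identity
\begin{equation}\label{eq:chain}
\int\omega\,\Theta(\xi(\tau))=-\sum_k\int_0^\tau\!\!\int\big(\tfrac12\nabla\xi_k+G_k\big)\cdot\nabla\big(\omega\,\Theta_{\xi_k}(\xi)\big).
\end{equation}
We use it three times. With $\Theta=p^2+r^2$, the bound $|F|\leq CA$ and Young's inequality give
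\begin{equation}\label{eq:pr}
\int\omega(p^2+r^2)(\tau)+\tfrac12\av{|\nabla p|^2+|\nabla r|^2}\leq C\av{A^2}.
\end{equation}

With $\Theta=p^2m^2$, the left side of \eqref{eq:chain} is nonnegative. The right side contains $-\av{p^2|\nabla m|^2}$. Since $m$ and $M$ are bounded, each of its other terms is at most
\[
C\big\langle(A+|\nabla p|)\,(A+|\nabla p|+|p||\nabla m|)\big\rangle .
\]
By Young's inequality and \eqref{eq:pr},
\begin{equation}\label{eq:pm}
\av{p^2|\nabla m|^2}\leq C\av{A^2}.
\end{equation}

With $\Theta=q^2/2$, we use $M=w+O(A)$. The term containing $Mq\,\partial_1\omega$ is at most $C\av{\delta|q|}\leq C\av{q^2+\delta^2}\leq C\cR+C\delta$, by \eqref{eq:weight}. Hence
\begin{equation}\label{eq:q}
\tfrac12\int\omega q^2(\tau)+\tfrac12\av{|\nabla q|^2}\leq-\av{w\,\partial_1q}+C\cR+C\delta .
\end{equation}

\step{2}{An inequality for $\eta$, valid for every choice of $a$ at ties.}

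Let $H(p,r)=(1+r)j(p/(1+r))$ and $\tilde a=j(\sigma)-a\sigma$. Then $|\tilde a|\leq C|p|$. Since $j(\sigma')\geq a\sigma'+\tilde a$ for all $\sigma'$, with equality at $\sigma$, we have
\[
H(p,r)-H(p',r')\leq a(p-p')+\tilde a(r-r')\quad\text{for all $p'$ and all $r'>-1$.}
\]
Consider the difference operator
\[
L_hG=\frac1{h^2}\Big(G-G(\tau-h^2,x)+\frac12\sum_{k=1}^d\sum_\pm\big(G-G(\tau,x\pm he_k)\big)\Big).
\]
The last inequality gives $L_h[H(p,r)]\leq aL_hp+\tilde aL_hr$ a.e. As $h\to0$, the left side converges in distributions. The right side converges in $L^2_{loc}$ to $a\,\partial_1F+\tilde a\,\partial_2F$. Adding $L(f_1p)$, we obtain
\begin{equation}\label{eq:kato}
L\eta\leq w\,\partial_1F+\tilde a\,\partial_2F-f_1'\,\partial_1p-\tfrac12f_1''p
\end{equation}
in distributions, where primes denote derivatives in $x_1$.

\step{3}{Only one term of \eqref{eq:kato} matters.}

Call a function $G$ \emph{negligible} if $|\av G|\leq C\cR$. Functions that are $O(|p|+A^2+AD)$ are negligible. So are the first space derivatives of a function that is $O(|p|)$, by integration by parts against $\omega$. In particular, the last two terms of \eqref{eq:kato} are negligible, since $f_1'\partial_1p=\partial_1(f_1'p)-f_1''p$.

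By \eqref{eq:basic}, $|\partial_2F|\leq C(D+A|\nabla m|)$. Therefore
\[
|\tilde a\,\partial_2F|\leq C\big(AD+A^2+p^2|\nabla m|^2\big),
\]
and this term is negligible by \eqref{eq:pm}.

It remains to treat $w\,\partial_1F=w\,\partial_1\eta+w\,\partial_1[\Phi(\xi)]$. Put $\theta=\int_0^\sigma(j'(z)+f_1)^2dz$, which is $O(|p|)$. We apply the chain rule for Lipschitz functions of the scalar Sobolev function $\sigma$. The kinks of $j$ form a countable set, and $\nabla\sigma=0$ a.e.\ on its preimage, so $j'(\sigma)$ may be replaced by $a$ in that rule. Since $\nabla\sigma=\nabla p+O(AD)$, we get
\begin{equation}\label{eq:grad}
\nabla\eta=w\nabla p+O(|p|+AD),\qquad\nabla\theta=w^2\nabla p+O(|p|+AD).
\end{equation}
Thus $w\,\partial_1\eta=\partial_1\theta+O(|p|+AD)$ is negligible.

Next, $\partial_1r=\partial_2p$ and $\partial_1m=\partial_2q$. With $c(m)=\Phi_p(0,0,0,m)$, the conditions \eqref{eq:Phi} give
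\[
\partial_1[\Phi(\xi)]=\kappa\,\partial_1q+\kappa'\partial_2p+c(m)\,\partial_1p+O(AD).
\]
By \eqref{eq:grad}, up to terms $O(|p|+AD)$,
\[
w\,\partial_2p=\partial_2\eta,\qquad c(m)\,w\,\partial_1p=\partial_1\big(c(m)\eta\big)-c'(m)\,\eta\,\partial_2q .
\]
Both are negligible. So the right side of \eqref{eq:kato} is $\kappa w\,\partial_1q$ plus a negligible function. We integrate \eqref{eq:kato} against $\omega$ on $(0,\tau)\times\R^d$. As $\eta$ is bounded, continuous and zero at $\tau=0$, \eqref{eq:basic} and \eqref{eq:weight} yield
\begin{equation}\label{eq:eta}
\frac\ell2\int\omega|p|(\tau)\leq\kappa\av{w\,\partial_1q}+C\cR .
\end{equation}

\step{4}{Conclusion.}

Add \eqref{eq:pr}, \eqref{eq:eta} and $\kappa$ times \eqref{eq:q}. The terms $\av{w\,\partial_1q}$ cancel. Since $\kappa>0$, the function $\mathcal E(\tau)=\int\omega(|p|+A^2)(\tau)$ satisfies
\[
\mathcal E(\tau)+\av{D^2}\leq C\av{|p|+A^2+AD}+C\delta .
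\]
We absorb $D$ by Young's inequality, and Gronwall's lemma gives $\mathcal E\leq C\delta$. As $\delta\downarrow0$ the weight $\omega$ increases to a positive function. Hence $A=0$. Then $w=L\psi$ by \eqref{eq:sys}, and $\psi$ does not depend on $x_1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:no}}

\step{1}{The game.}

In both cases there is a unit vector whose maximizers in $U$ form a nondegenerate segment. For a polytope, take a vector exposing an edge. An orthogonal change of coordinates preserves the law of $B$, and a translation of $U$ can be compensated by a constant in $f$. So we may assume that the vector is $e_2$ and that the segment is $[-\ell,\ell]e_1$.

There is $\epsilon\in(0,\frac1{10}]$ such that, if $|\xi-e_2|\leq\epsilon$, all maximizers of $\xi\cdot u$ in $U$ lie in the plane spanned by $e_1,e_2$. This is trivial for $d=2$. For a polytope they lie in the chosen edge, because there are only finitely many other vertices. Put
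\[
j(\sigma)=\max\{\sigma z_1+z_2:\ z_1e_1+z_2e_2\in U\}.
\]
This function is convex and Lipschitz, with $j(0)=0$ and $j(\sigma)\geq\ell|\sigma|$. For $|\xi-e_2|\leq\epsilon$, any maximizer of $\xi\cdot u$ in $U$ has the form
\begin{equation}\label{eq:br1}
ae_1+\tilde ae_2,\qquad a\in\partial j(\sigma),\quad\tilde a=j(\sigma)-a\sigma,\quad\sigma=\xi_1/\xi_2 .
\end{equation}

Take $f=f_1e_1$, the payoffs of \eqref{eq:example}, and
\[
U_2=U_3=K:=\{z_1e_1+z_2e_2:\ |z_1|\leq2-\tfrac12z_2^2\}.
\]
If $|\xi_2|<2|\xi_1|$, the unique maximizer of $\xi\cdot z$ in $K$ is
\begin{equation}\label{eq:br2}
\operatorname{sign}(\xi_1)\,(2-\tfrac12\lambda^2)\,e_1+\lambda e_2,\qquad\lambda=\xi_2/|\xi_1| .
\end{equation}

\step{2}{A bound valid for all equilibria.}

Let $u$ be a Markov NEP with drift $b$. Then $b$ is bounded by a constant depending only on $U$. Put $P=V[b,x_1]$ and $R=V[b,x_2]$, so that
\[
V^1=2R,\qquad V^2=P-R,\qquad V^3=-P-R .
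\]
In reversed time define $\psi=P-x_1$ and $\rho=R-x_2+2\tau$. These functions are $O(\tau)$, and
\[
L\psi=b\cdot(e_1+\nabla\psi),\qquad L\rho=b\cdot(e_2+\nabla\rho)+2 .
\]
For a smooth compactly supported drift with the same bound, Duhamel's formula shows that $G(\tau)=\|\nabla\psi(\tau)\|_\infty+\|\nabla\rho(\tau)\|_\infty$ satisfies
\[
G(\tau)\leq C\int_0^\tau(\tau-s)^{-1/2}(1+G(s))\,ds .
\]
Hence $G(\tau)\leq C\sqrt\tau$ for $\tau\leq1$. By Lemma \ref{lem:lin}(b), this bound passes to $b$. Choose $\tau_0$, depending only on $U$, so that $G\leq\epsilon$ for $\tau\leq\tau_0$. We work on $0<\tau<\min(\tau_0,T)$, with the notation of Lemma \ref{lem:rig}.

\step{3}{The Nash system.}

By Proposition \ref{prop:ver}, $u_1$ is given a.e.\ by \eqref{eq:br1} with $\sigma=p/(1+r)$. The controls $u_2$ and $u_3$ are given by \eqref{eq:br2}, with signs $+$ and $-$, and with
\[
\lambda_2=\frac{m-1-r}{1+q-p},\qquad\lambda_3=\frac{-m-1-r}{1+q+p}.
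\]
Both numbers are at most $3/2$ in absolute value. Thus $u_2+u_3=\alpha e_1+\beta e_2$, where $\alpha=\frac12(\lambda_3^2-\lambda_2^2)$ and $\beta=\lambda_2+\lambda_3$ are smooth functions of $(p,q,r,m)$. The drift is
\[
b=(a+f_1+\alpha)e_1+(\tilde a+\beta)e_2 .
\]
Since $ap+\tilde a(1+r)=(1+r)j(\sigma)$, we obtain
\[
L\rho=\eta+\Phi(p,q,r,m),\qquad\Phi=\alpha p+\beta(1+r)+2 .
\]
When $p=0$ the variable $m$ cancels in $\beta$, and
\[
\Phi(0,q,r,m)=2-\frac{2(1+r)^2}{1+q}.
\]
This cancellation is the reason for using two opponents with parabolic arcs. It gives \eqref{eq:Phi}, with $\kappa=2$ and $\kappa'=-4$. Next,
\[
L\psi=(a+f_1+\alpha)(1+q)+(\tilde a+\beta)m .
\]
At $p=q=r=0$ we have $\alpha=2m$ and $\beta=-2$, so $\alpha+\beta m=O(A)$. Also $\tilde a=O(|p|)$. Hence $L\psi=a+f_1+O(A)$, and \eqref{eq:sys} holds.

\step{4}{Conclusion.}

By Lemma \ref{lem:rig}, $p=0$. Therefore $\tilde a=0$, and $u_1=ae_1$ lies in the segment $[-\ell,\ell]e_1$. The lemma also gives
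\[
a(\tau,x)=c(\tau,x')-\tfrac\ell2\sin x_1\quad\text{a.e.}
\]
for some measurable function $c$. For fixed $(\tau,x')$, the right side equals $\pm\ell$ for at most countably many $x_1$. By Fubini's theorem, $u_1\notin\ext U$ a.e. \qed

\section{Generalizations and their limits}\label{s:gen}

We discuss four directions in which one might try to extend the results.

\medskip
\noindent\textbf{(i) Running payoffs.} Theorem \ref{th:all} needs the payoffs to be terminal, even for two players on the line. Take $U_1=[-1,1]$, $U_2=[0,2]$, $f_1=\frac12\sin x$, $\Gamma=f_1+u_1+u_2$, and
\[
J_1=\E^u\Big[X_T-\int_0^T\big(u_{1,s}+f_1(X_s)\big)ds\Big],\qquad
J_2=\E^u\Big[X_T-\frac12\int_0^Tu_{2,s}^2\,ds\Big].
\]
The control $u_1$ enters the drift and the payoffs linearly.

\begin{proposition}\label{prop:run}
There is $\tau_0>0$ such that every Markov NEP of this game satisfies $|u_1|<1$ a.e.\ on $((T-\tau_0)^+,T)\times\R$.
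\end{proposition}

\begin{proof}
A bounded running payoff adds a bounded source to \eqref{eq:lin} and a term $O(T-t)$ to the value. The proofs of Lemma \ref{lem:lin}(a) and Proposition \ref{prop:ver} are unchanged, with the running payoff added to the Hamiltonian. Write $V^1=x+\tau+\rho$ and $V^2=x+\tau/2+\psi$. Duhamel's formula again gives $|p|,|q|\leq\frac1{10}$ for $\tau\leq\tau_0$, where $p=\rho_x$ and $q=\psi_x$. The equilibrium conditions are $u_1p=|p|$ and $u_2=1+q$. Hence
\[
L\rho=|p|+f_1p+(p+q+pq),\qquad L\psi=(u_1+f_1)(1+q)+q+\tfrac12q^2 .
\]
Regard $\rho$ and $\psi$ as functions on $\R^2$ that do not depend on $x_2$. Lemma \ref{lem:rig} applies with $\ell=1$, $j(\sigma)=|\sigma|$ and $\Phi=p+q+pq$. So $u_1+\frac12\sin x$ depends only on time, and the claim follows.
\end{proof}

\noindent\textbf{(ii) Nonconvex control sets.} Take $U=[-1,1]e_1\subset\R^2$ in Theorem \ref{th:no}, and restrict player 1 to the two actions $\pm e_1$. The sets $\cN$ are still nonempty. By Proposition \ref{prop:ver}, a Markov NEP of the restricted game would be a Markov NEP of the original game with $u_1$ bang-bang. So there is none. Thus the pure-strategy statement of Corollary \ref{cor:ex}(a) fails for $d=2$, and the continuity in (I) cannot simply be omitted. By Proposition \ref{prop:run}, that statement also fails for $d=1$ if running payoffs are allowed.

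\medskip
\noindent\textbf{(iii) Controls with memory.} The Markov requirement is essential in Theorem \ref{th:no}. In the game constructed there, let $u_2=\frac32e_1-e_2$ and $u_3=-\frac32e_1-e_2$. Put $t_k=T(1-(3/4)^k)$ and
\[
I_t=\int_0^t\big(a_s+f_1(X_s)\big)ds .
\]
On $[t_k,t_{k+1})$ take $a_s=-\ell$ if $I_{t_k}\geq0$, and $a_s=\ell$ otherwise. Let $u_1=ae_1$, which takes only extreme values.

We claim that $|I_{t_k}|\leq\frac\ell2(T-t_k)$. On each interval, $I$ moves in the direction of $a$ with speed between $\ell/2$ and $3\ell/2$. If it keeps its sign, the bound passes from $k$ to $k+1$. If not, then
\[
|I_{t_{k+1}}|\leq\tfrac{3\ell}2(t_{k+1}-t_k)=\tfrac\ell2(T-t_{k+1}).
\]
Hence $I_T=0$ on every path. It follows that the payoff of any player $i$ who deviates to $v_i$ is a constant plus the expectation of $\int_0^T\nabla g_i\cdot v_{i,s}\,ds$. The given controls maximize these integrands. So they form a NEP with extreme values, which is not Markov.

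\medskip
\noindent\textbf{(iv) Other coefficients and open cases.} A constant invertible diffusion matrix reduces to the identity by a linear change of variables, which preserves strict convexity and polytopes. We have not treated variable diffusion coefficients, for which \cite{EF} would be the natural replacement of Lemma \ref{lem:freq}. Theorem \ref{th:main} is not a full classification for $d\geq3$; for instance, it does not decide the case of a solid half-ball. We also do not know whether a counterexample with terminal payoffs exists with only two players, or with all control sets polytopes.

\end{document}
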